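# How Flat Is a Saddle for the Extended Method of Successive Approximations?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extended method of successive approximations (E-MSA) trains a network by maximizing, in each layer, a Hamiltonian penalized by the changes that the update causes in the states and co-states. We ask how flat a saddle point can be when slope is measured by the gain of this maximization. Measured by the gradient, a network of depth $N$ has saddles as flat as $x^N$. Measured by the augmented Hamiltonian, the descent from a saddle of a deep linear network with contractive layers and noise-free labels is never flatter than $x^3$. This Łojasiewicz exponent holds at every saddle level, for all depths and widths, and it is sharp for every $N\ge3$. For tanh networks whose initial features are correlated with the labels, we show that the exponent improves along the trajectory to that of a non-degenerate saddle. With one fixed penalty parameter, E-MSA then leaves the vanishing-gradient plateau at a geometric rate, in a number of steps polynomial in $N$. Gradient methods with bounded step sizes need exponentially many.

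## 1. Introduction

The time needed to train a deep network is often dominated by plateaus. When the layers attenuate the signal, the gradient is a product of many small factors, and gradient descent can take a number of steps exponential in the depth to make visible progress (Shamir, 2019; Rawal and DeWeese, 2026). Slope, however, depends on how a step is measured. An algorithm that measures steps differently may see a different landscape.

Li, Chen, Tai and E (2018) derived such an algorithm, E-MSA, from Pontryagin's maximum principle. It charges an update for the errors it creates in the forward and backward equations, and not for the distance that the weights move. They proved that the loss decreases and that the Hamiltonian gain tends to zero. They also observed a quick escape from a flat region, and suggested that their quasi-Newton inner solver might be responsible. Their theorem does not address this, because the gain vanishes at saddles too.

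We study the relation between the gain and the loss near a saddle. Let $J$ be the loss, $\kappa$ a saddle value, and $\omega$ the normalized square root of the gain, defined in (3). The quantity $\omega$ is to E-MSA what $\|\nabla J\|$ is to gradient descent. In a chain of $N$ scalar weights equal to $\epsilon$, we have $\kappa-J\asymp\epsilon^N$ and $\|\nabla J\|\asymp\epsilon^{N-1}$. So the best possible gradient inequality is $\kappa-J\lesssim\|\nabla J\|^{N/(N-1)}$, which degenerates with depth. We prove the following.

- For deep linear networks, $\kappa-J\le CN\omega^{3/2}$ just below every saddle value, with $C$ depending only on the data (Theorem 4). This is the exponent of a cubic, and it cannot be improved (Proposition 6).
- For tanh networks, $\kappa-J\lesssim\omega^2$ along the trajectory that leaves the initial plateau, provided the initial features are correlated with the labels (Theorem 7). The constant is polynomial in $N$.

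Both statements come from the two penalties, whichever inner solver is used.

Section 2 describes the setting. Section 3 proves the cubic inequality, and Section 4 treats nonlinear networks and compares E-MSA with gradient descent. Earlier work is discussed in Section 5, and Section 6 concludes. Technical proofs are in the appendices.

## 2. Feed-forward Networks as Control Systems

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, $\|\cdot\|_2$ for the operator norm, and $|\cdot|$ for the Euclidean norm of a vector. The training inputs are the columns of $X_0$. A network of depth $N\ge2$ is given by

$$
Z_n=W_nX_{n-1}\quad(1\le n\le N),\qquad X_n=\sigma(Z_n)\quad(1\le n<N),\qquad J(W)=\Phi(Z_N),
$$

where $\sigma$ acts entrywise. Each $W_n\in\mathbb R^{d_n\times d_{n-1}}$ is constrained to be a *contraction*, meaning $\|W_n\|_2\le1$. This makes the Lipschitz bounds required by Li et al. (2018) uniform in depth. We make two assumptions.

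- **(A1)** $\Phi$ is convex with $1$-Lipschitz gradient, $\|X_0\|\le1$, and $Y:=-\nabla\Phi(0)$ satisfies $\|Y\|\le1$.
- **(A2)** $\sigma\in C^2$ and $\sigma(0)=0$. For some $\beta\ge0$, we have $0\le\sigma'\le1$, $|\sigma''|\le\beta$ and $1-\sigma'(z)\le\beta^2z^2$.

For the square loss, $Y$ is the matrix of labels. Linear networks have $\beta=0$. A tanh network on data of norm at most $r$ is brought to this form by dividing all states by $r$. This gives $\sigma(z)=\tanh(rz)/r$ and $\beta=r$, and does not change the iterates.

The co-states are

$$
P_N=R:=-\nabla\Phi(Z_N),\qquad P_n=\sigma'(Z_n)\odot(W_{n+1}^\top P_{n+1}).
$$

The norms $\|Z_n\|$ are non-increasing in $n$. Also $\|X_n\|\le\|Z_n\|\le1$ and $\|P_n\|\le\|R\|\le2$.

### 2.1 E-MSA and Its Gain

Following Li and Hao (2018), we regard the linear maps as trainable layers and the activations as fixed layers. In Algorithm 3 of Li et al. (2018), replacing $W_n$ by $W_n+\Delta$ then changes the augmented Hamiltonian by

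$$
F_n(\Delta)=\langle P_n,\Delta X_{n-1}\rangle-\frac\rho2|\Delta|_n^2,\qquad |\Delta|_n^2:=\|\Delta X_{n-1}\|^2+\|\Delta^\top P_n\|^2. \tag{1}
$$

Throughout, the penalty parameter is fixed and satisfies

$$
\rho\ge4N(1+N\beta). \tag{2}
$$

Let $\Gamma_n$ be the maximum of $F_n$ over all $\Delta$ for which $W_n+\Delta$ is a contraction, and set

$$
\Gamma(W)=\sum_{n=1}^N\Gamma_n,\qquad \omega(W)=\sqrt{\rho N\,\Gamma(W)}. \tag{3}
$$

The gain $\Gamma$ vanishes exactly at solutions of the extended maximum principle. An *E-MSA step* replaces all $W_n$ simultaneously by contractions $W_n+\Delta_n$ with $F_n(\Delta_n)\ge\Gamma_n/2$. Thus the maximization, which is a convex problem, need only be approximate. We write $|\Delta|^2=\sum_n|\Delta_n|_n^2$.

It helps to look at the step without the constraint. Dropping indices, a maximizer of (1) solves the Sylvester equation $PP^\top\Delta+\Delta XX^\top=PX^\top/\rho$, and one solution is

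$$
\Delta=\frac1\rho\int_0^\infty e^{-sPP^\top}PX^\top e^{-sXX^\top}\,ds .
$$

The Cauchy–Schwarz inequality gives $\|\Delta\|_2\le1/(2\rho)$, a form of the matrix arithmetic-geometric mean inequality (Bhatia and Davis, 1993). Moreover, $\Delta$ is unchanged when $X$ and $P$ are multiplied by a common factor. A layer whose state and co-state are comparably small therefore moves as fast as one in which both are large.

### 2.2 Error Estimates

The first lemma is a version, with explicit constants, of the error estimates of Li et al. (2018) and Li and Hao (2018).

**Lemma 1.** *In an E-MSA step from $W$ to $W'$, each $X_n$ and $Z_n$ changes by at most $\sqrt N|\Delta|$, and*

$$
J(W)-J(W')\ge\frac12\Gamma(W)+\frac\rho4|\Delta|^2.
$$

**Lemma 2.** *Let $L=\|X_{n-1}\|+\|P_n\|$. For every contraction $W'$ of the same size as $W_n$,*

$$
\langle P_n,(W'-W_n)X_{n-1}\rangle\le3\omega L.
$$

*In particular, $\|P_nX_{n-1}^\top\|\le\langle P_n,Z_n\rangle+3\omega L$.*

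Both are proved in Appendix A.

## 3. Flatness of Saddles

### 3.1 A Rescaling Estimate

Consider a scalar chain with a small output $\lambda$. The output can be multiplied by $1+t$ by rescaling any one layer. This is expensive in an early layer, where the state is large, and in a late layer, where the co-state is large. But the product of state and co-state is of order $\lambda$ in every layer. Where the two cross, the penalty is only of order $t^2\lambda$.

For matrices, the crossing occurs at different layers in different directions, and the rescaled layers must remain contractions. The next lemma handles both difficulties.

**Lemma 3.** *Fix $0\le j\le N$, a matrix $\bar Z_j$ with the dimensions of the state in layer $j$, and an orthogonal projection $\Pi$ of $\mathbb R^{d_N}$. For $j<n\le N$, define*

$$
\bar Z_n=W_n\bar Z_{n-1},\qquad V_N=\Pi,\qquad V_{n-1}=W_n^\top V_n,\qquad E=\Pi\bar Z_N .
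$$

*Suppose that $\|P_n-V_nR\|\le\eta$ and $\|X_{n-1}-\bar Z_{n-1}\|\le\eta$ for these $n$. Let $0<\lambda\le1$ and $u>0$ satisfy $\|E\|\le\lambda$, $\eta\le\sqrt\lambda$ and $\omega\le u\le\sqrt\lambda$.*

*(a) We have*

$$
\langle R,E\rangle\le\sqrt\lambda\,(8u+6N\eta)+2\lambda^2+3\|V_j\|_2^2 .
$$

*If $\|W_n\|_2\le1-1/(2\rho N)$ for all $n$, the same bound holds for $|\langle R,E\rangle|$.*

*(b) If $\lambda=1$, $\eta=0$ and $\|V_j\|_2\le1/2$, then $\langle R,DE\rangle\le8u$ for some symmetric $D$ with $I/5\preceq D\preceq I$.*

The proof is in Appendix B. Near a saddle we will be able to take $\lambda$ of order $\omega$. The main term in (a) is then of order $\omega^{3/2}$.

### 3.2 Deep Linear Networks

Write $s_{\min}$ for the smallest singular value. In the rest of this section we also assume the following.

- **(A3)** $\sigma(z)=z$ and $\Phi(Z)=\frac12\|Z-Y\|^2$. The matrices $X_0$ and $Y$ have full row rank, $Y=BX_0$ for some $B$, and $4\|Y\|\le s_{\min}(X_0)$.

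The last condition scales the labels so that the constraint does not bind the end-to-end map. Let $s_1,\dots,s_{d_N}$ be the singular values of $Y$, and put

$$
\mathcal C=\Big\{\tfrac12\sum_{i\in\mathcal I}s_i^2:\ \mathcal I\subset\{1,\dots,d_N\}\Big\}.
$$

These are the familiar critical levels of linear networks (Baldi and Hornik, 1989).

**Theorem 4.** *Assume (A1)–(A3). There is a constant $C$, depending only on $X_0$ and $Y$, with the following property. For every depth, all hidden widths, and all contractions $W$ with $J(W)\le\frac12\|Y\|^2$, there is $\kappa\in\mathcal C$ such that*

$$
\kappa-CN\omega^{3/2}\le J(W)\le\kappa+C\omega .
$$

*If $\kappa=0$, then $J(W)\le C\omega^2$. If $\|W_n\|_2\le1-1/(2\rho N)$ for all $n$, then $|J(W)-\kappa|\le CN\omega^{3/2}$.*

**Proof.** All constants below depend only on the data, as does the small number $u_0>0$. If $\omega>u_0$, the claims hold with $\kappa=0$ and $C$ large. Otherwise we prove them with $\omega$ replaced by any positive $u\in[\omega,u_0]$. This suffices, also when $\omega=0$, because $\mathcal C$ is finite.

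Write $Z=Z_N$, so that $R=Y-Z$. We have $\|R\|\le\|Y\|$ and $\|Z\|\le2\|Y\|$. Hence $\|W_N\cdots W_1\|_2\le1/2$.

*Step 1: approximate stationarity.* Lemma 3(b), with $j=0$, $\bar Z_0=X_0$ and $\Pi=I$, gives $\langle R,DZ\rangle\le8u$. Put $D'=D-I/5$. Then $(I-D')W_N$ is a contraction, and Lemma 2 gives $-\langle R,D'Z\rangle\le6u$. Adding the two bounds yields $\langle R,Z\rangle\le70u$.

In a linear network, $P_n^\top Z_n=R^\top Z$ for every $n$. Lemma 2 therefore gives $\|P_nX_{n-1}^\top\|=O(u)$ for every $n$. The rows of $P_1$ lie in the row space of $X_0$, because $Y=BX_0$. Taking $n=1$ and $n=N$, we obtain

$$
\|P_1\|=O(u),\qquad\|Z^\top R\|=O(u),\qquad\|RZ^\top\|=O(u). \tag{4}
$$

*Step 2: the outputs not yet learned.* Let $s=s_{\min}(Y)$, and let $\Pi$ be the spectral projection of $ZZ^\top$ for the interval $[0,s^2/4]$. Then

$$
|Z^\top\xi|\ge\tfrac s2|\xi|\ \text{ on }\ker\Pi,\qquad |R^\top\xi|\ge\tfrac s2|\xi|\ \text{ on }\operatorname{range}\Pi. \tag{5}
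$$

The matrices $Z^\top\Pi R$ and $Z^\top(I-\Pi)R$ are orthogonal to each other, so both are $O(u)$ by (4). From (5),

$$
\|(I-\Pi)R\|=O(u),\qquad\|\Pi Z\|=O(u). \tag{6}
$$

Let $V_n=(W_N\cdots W_{n+1})^\top\Pi$. By (6), $\|P_n-V_nR\|=O(u)$ for every $n$. Thus $\|V_1R\|=O(u)$ by (4), and $\|V_1\|=O(u)$ by (5).

*Step 3: the nearby level.* By (4) and (6),

$$
\Pi YY^\top(I-\Pi)=\Pi RR^\top(I-\Pi)+\Pi RZ^\top(I-\Pi)+\Pi ZY^\top(I-\Pi)=O(u).
$$

Lemma 11 in Appendix C gives $\kappa\in\mathcal C$ with $\frac12\|\Pi Y\|^2=\kappa+O(u^2)$. Expanding $\Pi Y=\Pi R+\Pi Z$ and using (6), we find

$$
\kappa-J=\langle R,\Pi Z\rangle+O(u^2). \tag{7}
$$

In particular $|\kappa-J|=O(u)$. If $\kappa=0$, then $\|\Pi Y\|=O(u)$. For small $u_0$ this forces $\Pi=0$, and so $J=O(u^2)$.

*Step 4: the cubic bound.* Apply Lemma 3(a) with $j=1$, $\bar Z_1=Z_1$, the projection $\Pi$, $\eta=O(u)$ and $\lambda=C_1u$. Here $C_1\ge1$ is chosen so that $\|\Pi Z\|\le\lambda$. The other hypotheses hold if $u_0$ is small. We obtain $\langle R,\Pi Z\rangle\le O(Nu^{3/2})$, with absolute values when the constraints are slack. Substituting into (7) completes the proof. ∎

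No balance between layers, lower bound on widths, or genericity is assumed. The following bound on the escape time therefore holds along every trajectory.

**Corollary 5.** *Assume (A1)–(A3). Let $2g$ be the smallest distance between distinct elements of $\mathcal C$. Suppose $J(W)=\kappa-c$ with $\kappa\in\mathcal C$ and $0<c\le g$. Then*

$$
\Gamma(W)\ge\frac{c^{4/3}}{C'\rho N^{7/3}},
$$

*and E-MSA started at $W$ reaches $J\le\kappa-g$ within $C'\rho N^{7/3}c^{-1/3}$ steps. The constant $C'$ depends only on the data.*

**Proof.** Let $\kappa'$ be the level given by Theorem 4. If $\kappa'\ge\kappa$, then $c\le CN\omega^{3/2}$. If $\kappa'<\kappa$, then $g\le C\omega$. In both cases the bound on $\Gamma=\omega^2/(\rho N)$ follows. By Lemma 1, the quantity $\kappa-J$ then doubles, or passes $g$, within $O(\rho N^{7/3}c^{-1/3})$ steps. These times form a geometric series. ∎

### 3.3 Sharpness

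**Proposition 6.** *There are data satisfying (A3) with the following property. For every $N\ge3$ and all small $\epsilon>0$, there is a network with*

$$
c:=\tfrac12\|Y\|^2-J\asymp\epsilon^3,\qquad\Gamma=O(\epsilon^4/\rho),
$$

*from which E-MSA keeps $c=O(\epsilon^3)$ for $\Omega(\rho/\epsilon)$ steps. Hence the exponents in Corollary 5, and the exponent $3/2$ in Theorem 4, are optimal.*

**Proof.** Take $X_0=\frac12I_2$, $Y=(\frac18,0)$, $W_1=(a,b)$, and scalar layers $W_n=w_n$ for $n\ge2$. Consider the region

$$
a,w_2,w_3\in[\epsilon/2,2\epsilon],\qquad b\in[1/4,3/4],\qquad w_n=1\ \ (n\ge4).
$$

With $\pi=w_2w_3$, we have in this region

$$
c=\frac{\pi a}{16}-\frac{\pi^2(a^2+b^2)}8\asymp\epsilon^3,\qquad \langle R,Z_1\rangle=\frac a{16}-\frac{\pi(a^2+b^2)}4\asymp\epsilon .
$$

For $n\ge2$, we have $P_nX_{n-1}^\top=(\pi/w_n)\langle R,Z_1\rangle>0$. So for $n\ge4$ every nonzero feasible $\Delta$ has $F_n(\Delta)<0$. These layers do not move and contribute nothing to $\Gamma$.

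For $n\le3$, we have $\|P_nX_{n-1}^\top\|=O(\epsilon^2)$. Also $|\Delta|_n\ge\|\Delta\|/16$, because $X_0=\frac12I_2$, $\|X_1\|\ge1/8$ and $\|P_3\|\ge1/16$. Hence $\Gamma_n=O(\epsilon^4/\rho)$, and $F_n(\Delta)\ge0$ implies $\|\Delta\|=O(\epsilon^2/\rho)$. Starting from $a=w_2=w_3=\epsilon$ and $b=1/2$, the iterates remain in the region for $\Omega(\rho/\epsilon)$ steps. ∎

## 4. The Initial Plateau of a Nonlinear Network

In Proposition 6, the first hidden feature is large but almost orthogonal to the labels. We now show that when no initial feature layer is misaligned in this way, the plateau at zero output is left at a geometric rate. Only (A1) and (A2) are assumed, so the network may be nonlinear and the labels noisy.

### 4.1 Geometric Escape

For $0<\tau\le\|X_0\|$, call a network *$\tau$-aligned* if

$$
|X_nY^\top\xi|\ge\tau\|X_n\|\,|\xi|\qquad\text{for all }\xi\in\mathbb R^{d_N}\text{ and }0\le n<N.
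$$

Apart from the bound on $\tau$, this condition does not involve the size of the features, which may be arbitrarily small. For E-MSA iterates $W^k$, let $c_k=\Phi(0)-J(W^k)$. Define

$$
q=\frac{\tau}{1500\sqrt N},\qquad\Lambda=\frac{64N}{q\tau},\qquad c_*=\min\Big\{\frac\tau{4\Lambda},\ \frac1{20N^2\beta^2\Lambda^3}\Big\}^2 .
$$

The second entry of the minimum is omitted when $\beta=0$. Thus $c_*\asymp\min\{\tau^6N^{-3},\tau^{12}\beta^{-4}N^{-13}\}$.

**Theorem 7.** *Assume (A1)–(A2). Let $W^0$ be $\tau$-aligned, and suppose its output satisfies $\|Z_N^0\|^2\le c_0$. Whenever $c_k\le c_*$,*

$$
\omega(W^k)\ge q\sqrt{c_k}\qquad\text{and}\qquad c_{k+1}\ge\Big(1+\frac{q^2}{2\rho N}\Big)c_k .
$$

*The condition on the output holds if $W_N^0=0$. In that case, if $X_{N-1}^0\neq0$, the loss falls by at least $c_*$ within*

$$
O\Big(\frac{\rho N^2}{\tau^2}\log\frac{\rho N}{\tau\|X_{N-1}^0\|}\Big)
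$$

*steps.*

**Proof.** The second inequality follows from the first by Lemma 1. We prove the first by induction on $k$, noting that $c_k$ is non-decreasing. The case $c_k=0$ is trivial. So let $c=c_k\in(0,c_*]$, and put

$$
u=q\sqrt c,\qquad S=\Lambda\sqrt c,\qquad\eta=2N\beta^2S^2 .
$$

The definitions give

$$
S\le\frac\tau4,\qquad N\eta S\le\frac c{10},\qquad N\eta\le\frac cS\le u\le\frac{\tau S}{48},\qquad\beta S\le1. \tag{8}
$$

Suppose for a contradiction that $\omega(W^k)\le u$.

*Step 1: the features have barely moved.* For $i<k$, Lemma 1, the induction hypothesis and the arithmetic-geometric mean inequality give

$$
c_{i+1}\ge c_i+\frac{q^2c_i}{2\rho N}+\frac\rho4|\Delta^i|^2\ge\Big(\sqrt{c_i}+\frac{q}{4\sqrt N}|\Delta^i|\Big)^2 .
$$

Hence $\sum_{i<k}|\Delta^i|\le4\sqrt{Nc}/q$. By Lemma 1, each $X_n$ and $Z_n$ is within $4N\sqrt c/q=\tau S/16$ of its initial value. In particular, $\|Z_N\|\le\sqrt c+\tau S/16\le S$.

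*Step 2: a layer that is still aligned.* Let $j$ be the first index with $\|Z_j\|\le S$, and put $x=\|X_{j-1}\|$. We claim that $x\ge S/2$. For $j=1$ this follows from $S\le\tau\le\|X_0\|$. For $j>1$ we have $\|Z_{j-1}\|>S$. Since $\sigma$ is monotone and $|\sigma(z)-z|\le\beta^2|z|^3/3$,

$$
x\ge\big\|\sigma(SZ_{j-1}/\|Z_{j-1}\|)\big\|\ge S-\beta^2S^3/3\ge S/2 .
$$

Now $X_{j-1}$ has moved by at most $\tau x/8$, and $\|R-Y\|\le\|Z_N\|\le\tau/4$. So for every unit vector $\xi$,

$$
|X_{j-1}R^\top\xi|\ge\tau\Big(x-\frac{\tau x}8\Big)-\frac{\tau x}8-\frac{\tau x}4\ge\frac{\tau x}2. \tag{9}
$$

*Step 3: the later layers are almost linear.* Use the notation of Lemma 3 with $\bar Z_j=Z_j$ and $\Pi=I$. For $n\ge j$ we have $\|Z_n\|\le S$. By (A2), each activation from layer $j$ on changes the state by at most $\beta^2S^3/3$, and the co-state by at most $2\beta^2S^2$. Summing over layers,

$$
\|X_n-\bar Z_n\|\le\frac{\eta S}2,\qquad\|Z_N-E\|\le\frac{\eta S}2,\qquad\|P_n-V_nR\|\le\eta\qquad(n\ge j). \tag{10}
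$$

By (A1),

$$
\langle R,Z_N\rangle\le c\le\langle R,Z_N\rangle+\tfrac12\|Z_N\|^2. \tag{11}
$$

Since $V_j^\top Z_j=E$, it follows that $\langle P_j,Z_j\rangle\le c+2\eta S\le2c$.

*Step 4: the co-state at layer $j$ is small.* Let $v=\|V_j\|$. By (9), (10) and Lemma 2,

$$
\frac\tau2vx\le\|V_jRX_{j-1}^\top\|\le\eta x+2c+3u(x+2v+\eta).
$$

Divide by $x\ge S/2$ and use (8). This gives $\frac\tau2v\le9u+\frac\tau4v$, so $v\le36u/\tau$. Consequently

$$
\|E\|\le vS\le\lambda:=\frac{36uS}\tau=\frac{2304Nc}{\tau^2}.
$$

Here $c\le\lambda\le9u\le1$ and $\eta\le u\le\sqrt\lambda$. Also $\|Z_N\|\le2\lambda$ by (10).

*Step 5: the contradiction.* Combining (10), (11) and Lemma 3(a),

$$
c\le14u\sqrt\lambda+4\lambda^2+3v^2+\frac c{10}.
$$

The first term equals $0.448\,c$. The next two together are at most $(324q^2+3888q^2/\tau^2)\,c<0.01\,c$. This is impossible, and the induction is complete.

Finally, let $W_N^0=0$. Then $Z_N^0=0$ and $c_0=0$. Lemma 2 for the last layer gives $\tau\|X_{N-1}^0\|\le6\omega(W^0)$. Hence $c_1\ge\tau^2\|X_{N-1}^0\|^2/(72\rho N)$, and the bound on the number of steps follows. ∎

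In Proposition 6 the alignment is of order $\epsilon$. Polynomial dependence on $1/\tau$ is therefore unavoidable.

### 4.2 Aligned Initializations

Let $\gamma=\min_{|\xi|=1}|X_0Y^\top\xi|$, and assume $\gamma>0$. For a scalar output, this says that the labels have a nonzero correlation with the inputs.

**Proposition 8.** *Assume (A1)–(A2).*

*(a) Let $W_n=\alpha O_n$ for $n<N$, where $O_n^\top O_n=I$, $0<\alpha<1$ and $\beta^2\alpha^2\le\gamma(1-\alpha^2)$. Then the network is $\gamma/2$-aligned and $\|X_{N-1}\|\ge\gamma\alpha^{N-1}/2$.*

*(b) Let $d_N=1$, let all $d_n\le d$, and put $\epsilon=\delta/(N^2\sqrt d)$ with $0<\delta<1$. Let $W_1,\dots,W_{N-1}$ be independent nonzero contractions whose laws are invariant under right multiplication by orthogonal matrices. Suppose $2N\beta^2\|W_1\|_2^2\le\epsilon^2\gamma$ almost surely. With probability at least $1-\delta$, the network is $\epsilon\gamma/4$-aligned and*

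$$
\|X_{N-1}\|\ge\frac\gamma2\prod_{n<N}\big(\epsilon\|W_n\|_2\big).
$$

The proof is in Appendix D. Part (b) covers independent Gaussian matrices of any widths, rescaled to prescribed operator norms. Its condition on $W_1$ is empty for linear networks.

### 4.3 Comparison with Gradient Methods

Say that a method has *step size at most $h$* if, for all $n$ and $k$,

$$
\|W_n^{k+1}-W_n^k\|_2\le h\max_{i\le k}\|\nabla_{W_n}J(W^i)\|.
$$

This includes projected gradient descent, momentum, and Adam or Adagrad with a fixed positive damping constant. It also includes Hamiltonian maximization with the penalty $\frac\rho2\|\Delta\|^2$ in place of the one in (1). The following bound is an elementary variant of that of Shamir (2019).

**Proposition 9.** *If $\|W_n^0\|_2\le\alpha\le1/2$ for all $n$, then a method with step size at most $h$ has $c_k\le e\alpha^N$ for all $k\le\alpha^{2-N}/(2eNh)$.*

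**Proof.** As long as every $\|W_n\|_2\le\alpha(1+1/N)$, we have $\|\nabla_{W_n}J\|=\|P_nX_{n-1}^\top\|\le2e\alpha^{N-1}$ and $c_k\le\langle Y,Z_N\rangle\le e\alpha^N$. No layer can move by more than $\alpha/N$ in the stated number of steps. ∎

**Corollary 10.** *Fix the data, let $W_N^0=0$, and take equality in (2).*

*(a) For a tanh network initialized as in Proposition 8(a), with fixed $\alpha\le1/2$, E-MSA lowers the loss by $\Omega(N^{-13})$ in $O(N^5)$ steps. A method with step size polynomial in $N$ needs $e^{\Omega(N)}$ steps to do so.*

*(b) Under (A3) with $d_N=1$, initialize as in Proposition 8(b) with $\|W_n\|_2=\alpha$ for $n<N$. With probability at least $1-\delta$, E-MSA reaches $J\le\varepsilon$ within $\operatorname{poly}(N,d,1/\delta)\log\frac{2}{\alpha\varepsilon}$ steps, for every $\varepsilon\in(0,1)$.*

**Proof.** Part (a) combines Theorem 7 with Propositions 8 and 9. In (b), (A3) implies $\gamma>0$, and the same results give $c_k\ge c_*$ within the stated time. Since $\mathcal C=\{0,\frac12\|Y\|^2\}$, Theorem 4 shows that from then on either $\omega\ge(c_*/(CN))^{2/3}$ or $\omega^2\ge J/C$. In both cases $J\le1$ and Lemma 1 imply that each step multiplies $J$ by at most $1-1/\operatorname{poly}(N,d,1/\delta)$. ∎

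## 5. Discussion and Related Work

We first compare our results with the theory of successive approximations. Penalized Hamiltonian maximization goes back at least to Sakawa and Shindo (1980) and to the work surveyed by Chernousko and Lyubushin (1982). The two penalties in (1) are due to Li et al. (2018). Later analyses address discrete weights (Li and Hao, 2018), adaptive depth (Aghili and Mula, 2020) and stochastic control (Kerimkulov et al., 2021). We know of no earlier lower bound on the gain near a degenerate saddle. Proposition 9 shows that the form of the penalty matters, since a penalty on the distance between weights loses the polynomial bound.

For gradient methods, Shamir (2019) proved exponential lower bounds for scalar chains. Rawal and DeWeese (2026) showed that gradient flow on smooth nonlinear networks takes time of order $\epsilon^{-(r-2)}$ to escape when $r\ge3$ layers start at scale $\epsilon$. Corollary 5 caps the corresponding power law for E-MSA on linear networks at its three-layer value, and Theorem 7 replaces it by a logarithm. Convergence guarantees for gradient descent on deep linear networks use balanced layers (Arora et al., 2019), large width (Du and Hu, 2019), or identity layers with a zero last layer (Wu et al., 2019). We have borrowed the zero last layer. Corollary 10(b) needs neither balance nor width, and allows exponentially small signals.

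Other changes of geometry are also known to help on plateaus. Bernacchia et al. (2018) solved natural gradient flow for deep linear networks. Innocenti et al. (2024) showed that the origin is a strict saddle of the predictive coding energy, which is a different objective. Orvieto et al. (2021) analyzed RMSprop on a symmetric chain. Spectral and steepest descent have been studied for two-factor or diagonal models (Dragutinović et al., 2026; Rhee et al., 2026; Jacobs et al., 2026). Proposition 9 does not apply to normalized methods, and we do not claim that E-MSA is faster than they are. The distinguishing feature of Theorem 4 is a sharp exponent that holds at every saddle level and for arbitrarily unbalanced weights.

The Sylvester step in Section 2.1 uses the sum of two covariance operators. Related methods use their product (Martens and Grosse, 2015), the square root of the product (Jackson, 2023), or only the state covariance (Frerix et al., 2018). Two ingredients of our proofs are classical. The feasibility of the rescaling in Lemma 3 is a case of the operator inequality of Hansen (1980). Step 1 of Theorem 7 is the length estimate of Łojasiewicz (1984), applied to features instead of weights.

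## 6. Conclusion and Outlook

Measured by the augmented Hamiltonian, the descent from a saddle of a deep linear network is at worst cubic, at any depth. Starting from aligned features, the initial plateau of a tanh network is left like a non-degenerate saddle.

The results have several limits. They concern iteration counts for full-batch training of contractive networks without biases, and the constants are far from practical. They do not prevent a trajectory from converging to a saddle from above. On that side, the cubic bound is proved only where the constraints are slack. Theorem 4 uses noise-free labels, because an unexplained residual enters the co-state penalty. For nonlinear networks we prove escape from the first plateau and not global convergence. It would be interesting to know whether alignment persists up to the later saddles, and whether any depth-free exponent holds for ReLU networks.

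## Appendix A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Let $a=\sum_n\|\Delta_nX_{n-1}\|$ and $b=\sum_n\|\Delta_n^\top P_n\|$, so that $a^2+b^2\le N|\Delta|^2$. The changes in the states satisfy $\delta X_0=0$ and

$$
\delta Z_n=(W_n+\Delta_n)\,\delta X_{n-1}+\Delta_nX_{n-1}.
$$

Hence $\|\delta X_n\|\le\|\delta Z_n\|\le a$, which is the first claim. Next,

$$
\langle P_n,\delta Z_n\rangle=\langle P_n,\Delta_nX_{n-1}\rangle+\langle\Delta_n^\top P_n,\delta X_{n-1}\rangle+\langle W_n^\top P_n,\delta X_{n-1}\rangle .
$$

The last term vanishes for $n=1$. For $n>1$, Taylor's theorem shows that it differs from $\langle P_{n-1},\delta Z_{n-1}\rangle$ by at most $\beta a^2$. Summing over $n$ and using (A1),

$$
J(W)-J(W')\ge\langle P_N,\delta Z_N\rangle-\frac{a^2}2\ge\sum_n\langle P_n,\Delta_nX_{n-1}\rangle-ab-\Big(\frac12+N\beta\Big)a^2 .
$$

The subtracted terms total at most $N(1+N\beta)|\Delta|^2\le\frac\rho4|\Delta|^2$. The sum equals $\sum_nF_n(\Delta_n)+\frac\rho2|\Delta|^2$, and $\sum_nF_n(\Delta_n)\ge\Gamma/2$. ∎

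**Proof of Lemma 2.** Let $\ell$ be the left-hand side, and suppose $\ell>0$. With $\Delta=W'-W_n$, we have $|\Delta|_n\le2L$ and $\ell\le L^2$. So $s=\ell/(4\rho L^2)\le1$, and $W_n+s\Delta$ is a contraction. Therefore $\Gamma\ge F_n(s\Delta)\ge\ell^2/(8\rho L^2)$, which gives $\ell\le3\omega L$. For the second claim, take $W'$ to be $P_nX_{n-1}^\top$ divided by its Frobenius norm, or $W'=0$ if this matrix vanishes. ∎

## Appendix B. Proof of Lemma 3

Put $t=u/(4\rho N\sqrt\lambda)$, so that $0<t\le1/(4\rho N)$. For $s\ge0$, define

$$
\psi(s)=\Big(1+(2t+t^2)\frac s{s+\lambda}\Big)^{1/2}.
$$

Comparing squares gives

$$
0\le\psi(s)-1\le\frac{3t}2\,\frac s{s+\lambda}\le\frac{3t}4\sqrt{\frac s\lambda},\qquad 0\le1+t-\psi(s)\le\frac{t\lambda}{s+\lambda}. \tag{12}
$$

Let $T_n=\psi(V_nV_n^\top)$ for $j\le n\le N$. For $n>j$, let

$$
W_n'=T_nW_nT_{n-1}^{-1},\qquad\Delta_n=W_n'-W_n .
$$

The other layers are left unchanged. Note that $V_n^\top\bar Z_n=E$ for all $n\ge j$.

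*Feasibility.* Since $V_{n-1}=W_n^\top V_n$, we have $V_{n-1}^\top V_{n-1}\preceq V_n^\top V_n$. Therefore

$$
\begin{aligned}
W_n^\top T_n^2W_n&=W_n^\top W_n+(2t+t^2)\,V_{n-1}(V_n^\top V_n+\lambda I)^{-1}V_{n-1}^\top\\
&\preceq I+(2t+t^2)\,V_{n-1}(V_{n-1}^\top V_{n-1}+\lambda I)^{-1}V_{n-1}^\top=T_{n-1}^2 .
\end{aligned}
$$

Thus $W_n'$ is a contraction.

*The state penalty.* We have

$$
\Delta_n=(T_n-I)W_n-W_n'(T_{n-1}-I),
$$

so $\|\Delta_n\|_2\le2t$. Put $U_n=(T_n-I)\bar Z_n$. By (12),

$$
\|U_n\|\le\frac{3t}{4\sqrt\lambda}\|V_n^\top\bar Z_n\|\le\frac34t\sqrt\lambda .
$$

Since

$$
\Delta_n\bar Z_{n-1}=U_n-W_n'U_{n-1}, \tag{13}
$$

we obtain $\|\Delta_n\bar Z_{n-1}\|\le\frac32t\sqrt\lambda$. Using $\eta\le\sqrt\lambda$, it follows that $\|\Delta_nX_{n-1}\|\le\frac72t\sqrt\lambda$.

*The co-state penalty.* Put $Q_n=(1+t)I-T_n$. By (12), $\|V_n^\top Q_n\|_2\le t\sqrt\lambda/2$. Also

$$
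V_n^\top\Delta_n=\big(V_{n-1}^\top Q_{n-1}-V_n^\top Q_nW_n\big)T_{n-1}^{-1}.
$$

Hence $\|V_n^\top\Delta_n\|_2\le t\sqrt\lambda$, and $\|\Delta_n^\top P_n\|\le2t\sqrt\lambda+2t\eta\le4t\sqrt\lambda$.

*The change in the Hamiltonian.* By (13),

$$
V_n^\top\Delta_n\bar Z_{n-1}=V_n^\top U_n-V_{n-1}^\top U_{n-1}-V_n^\top\Delta_nU_{n-1}.
$$

Here $V_n^\top U_n=(\psi(V_n^\top V_n)-I)E$, and $\psi(\Pi)E=\psi(1)E$. Summing over $n>j$ gives

$$
\Big\|\sum_{n>j}V_n^\top\Delta_n\bar Z_{n-1}-tDE\Big\|\le\frac34Nt^2\lambda,\qquad D:=\frac{\psi(1)I-\psi(V_j^\top V_j)}t .
$$

The difference between $\langle P_n,\Delta_nX_{n-1}\rangle$ and $\langle V_nR,\Delta_n\bar Z_{n-1}\rangle$ is

$$
\langle P_n-V_nR,\Delta_n\bar Z_{n-1}\rangle+\langle\Delta_n^\top P_n,X_{n-1}-\bar Z_{n-1}\rangle ,
$$

which is at most $6t\eta\sqrt\lambda$ in absolute value. Collecting these estimates, and using $\|R\|\le2$ and $\rho\ge4$,

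$$
\Gamma\ge\sum_{n>j}F_n(\Delta_n)\ge t\langle R,DE\rangle-6Nt\eta\sqrt\lambda-15\rho N\lambda t^2 .
$$

Since $\Gamma\le u^2/(\rho N)=4tu\sqrt\lambda$, we conclude that

$$
\langle R,DE\rangle\le\sqrt\lambda\,(8u+6N\eta). \tag{14}
$$

If every $\|W_n\|_2\le1-1/(2\rho N)$, then $W_n-\Delta_n$ is also a contraction. The same computation with $-\Delta_n$ then bounds $-\langle R,DE\rangle$.

By (12), $\|D-I\|_2\le\lambda+\frac32\|V_j\|_2^2/\lambda$. Together with (14), this proves (a). For (b), if $\lambda=1$ and $s\le1/4$, then

$$
1\ge\frac{\psi(1)-\psi(s)}t\ge\frac{(2+t)(\frac12-\frac15)}{2+2t}\ge\frac15 .
$$

So $I/5\preceq D\preceq I$, and (14) is the required bound. ∎

## Appendix C. Almost Invariant Projections

**Lemma 11.** *For each symmetric matrix $M$ there is a constant $C$ with the following property. For every orthogonal projection $\Pi$, the number $\operatorname{tr}(\Pi M)$ is within $C\|\Pi M(I-\Pi)\|^2$ of the sum of a subfamily of the eigenvalues of $M$, listed with multiplicity.*

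**Proof.** Write $M=\sum_im_iE_i$ with distinct eigenvalues $m_i$ and eigenprojections $E_i$. Then

$$
2\|\Pi M(I-\Pi)\|^2=\|M\Pi-\Pi M\|^2=\sum_{i\ne l}(m_i-m_l)^2\|E_i\Pi E_l\|^2 .
$$

The matrix $\Pi_i=E_i\Pi E_i$ has eigenvalues in $[0,1]$, and

$$
\operatorname{tr}(\Pi_i-\Pi_i^2)=\sum_{l\ne i}\|E_i\Pi E_l\|^2.
$$

Since $\min(x,1-x)\le2x(1-x)$ on $[0,1]$, the number $\operatorname{tr}\Pi_i$ is within twice this quantity of an integer in $[0,\operatorname{rank}E_i]$. Finally, $\operatorname{tr}(\Pi M)=\sum_im_i\operatorname{tr}\Pi_i$. ∎

## Appendix D. Proof of Proposition 8

Let $M_{n,m}=W_n\cdots W_{m+1}$, with $M_{n,n}=I$, and let $e_m=X_m-Z_m$. Then $\|e_m\|\le\beta^2\|Z_m\|^3/3$ and

$$
X_n=M_{n,0}X_0+\sum_{m=1}^nM_{n,m}e_m . \tag{15}
$$

The same formula without the term $m=n$ gives $Z_n$. Note also that $\gamma\le\|X_0\|$.

(a) We have $\|X_m\|\le\|Z_m\|\le\alpha^m$. The sum in (15) therefore has norm at most

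$$
\alpha^n\frac{\beta^2\alpha^2}{3(1-\alpha^2)}\le\frac{\gamma\alpha^n}3 .
$$

Hence $|X_nY^\top\xi|\ge\frac23\gamma\alpha^n$ for every unit vector $\xi$, and both claims follow.

(b) Put $a_n=|M_{n,0}X_0Y^\top|/\gamma$, so that $a_0=1$. For $m<n$, the matrix $M_{n,m}$ is independent of $M_{m,0}$, and its law is invariant under right rotations. A coordinate of a uniform unit vector in dimension at most $d$ has absolute value below $\epsilon$ with probability at most $\epsilon\sqrt d$. By a union bound, with probability at least $1-\delta$,

$$
a_n\ge\epsilon\|M_{n,m}\|_2\,a_m\qquad(0\le m\le n<N).
$$

On this event, $a_n\ge\prod_{m\le n}(\epsilon\|W_m\|_2)>0$ and $\|M_{n,0}X_0\|\le a_n/\epsilon$. If $m\le n$ and $\|Z_m\|\le2a_m/\epsilon$, then, since also $\|Z_m\|\le\|W_1\|_2$,

$$
\|M_{n,m}e_m\|\le\frac{a_n}{\epsilon a_m}\cdot\frac{\beta^2\|W_1\|_2^2}3\cdot\frac{2a_m}\epsilon\le\frac{\gamma a_n}{2N}.
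$$

Induction on $n$ in (15) now gives $\|Z_n\|\le2a_n/\epsilon$ and $\|X_n-M_{n,0}X_0\|\le\gamma a_n/2$. Thus

$$
\|X_n\|\ge|X_nY^\top|\ge\frac{\gamma a_n}2\ge\frac{\epsilon\gamma}4\|X_n\|,
$$

which proves both claims. ∎
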